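\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RTW}{\mathrm{RTW}_\lambda}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\calX}{\mathcal{X}}
\renewcommand{\epsilon}{\varepsilon}

\title{Mixing Two Transport Plans: a Short Proof of the\\ Greedy Guarantee for Regularized Transport Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active domain adaptation, a learner with labeled source data must decide which few target points to label. \citet{guo2026rtw} make this choice by greedily minimizing a Regularized Transport Weighting (RTW) objective. Their main theorem states that $k$ greedy queries achieve a $1-1/e$ fraction of the best possible decrease, and that a logarithmically larger budget nearly matches the best value. We give a short, elementary proof of this theorem at full strength. We mix the current transport plan with a better one, using the stopping probabilities of a random walk as coefficients. The progress of a greedy step then follows by computing row and column sums and using the convexity of $x^2$. The proof needs no derivatives, duality, optimality conditions or flow decomposition, and no results on submodular functions. Supermodularity of the objective is a special case of the same calculation.
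\end{abstract}

\section{Introduction}

A predictor is often trained on one population and deployed on another. When a few labels from the new population can be bought, the learner has to choose them well and decide how much weight each training example deserves. \citet{guo2026rtw} combine both decisions in a single transport objective, which they justify by a generalization bound. Optimizing it is NP-hard, and their main theoretical result is an approximation guarantee for the greedy algorithm.

\paragraph{Why regularization complicates the analysis.}
Without regularization, each target point is served by its nearest labeled point, and the targets can be analyzed one at a time. Regularization couples them. A new query relieves some labeled points, which then take over mass from others, and the effect can spread through the whole dataset. The analysis of \citet{guo2026rtw} follows this effect by studying how the optimal solution responds to changes in the problem. An upper bound on a minimum, however, only requires a feasible solution. This suggests the question:
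\begin{center}
\emph{Given a good plan that uses $k$ new points, can we write down\\ a plan that uses only one of them and keeps $1/k$ of the improvement?}
\end{center}

\subsection{Model and Our Contributions}

We are given finite nonempty sets $S,T\subseteq\calX$ of source and target points, a cost $c:\calX\times\calX\to\mathbb R_{\ge0}$, a parameter $\lambda\ge0$ and a query budget $k$. Each target $t\in T$ has mass $q_t=1/|T|$.

\begin{tcolorbox}
\begin{definition}[\citealp{guo2026rtw}]\label{def:rtw}
A \emph{plan} on a finite nonempty set $U\subseteq\calX$ is a nonnegative matrix $\pi=(\pi_{st})_{s\in U,\,t\in T}$ with column sums $\sum_s\pi_{st}=q_t$. Its \emph{weights} are the row sums $w_s=\sum_t\pi_{st}$. Let
\[
\cost(\pi)=\underbrace{\sum_{s,t}\pi_{st}\,c(s,t)}_{\text{transport}}+\underbrace{\lambda\sum_s w_s^2}_{\text{regularization}},
\qquad
\RTW(U)=\min_{\text{plans $\pi$ on $U$}}\cost(\pi).
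\]
The RTW problem is to minimize $\RTW(S\cup A)$ over $A\subseteq T$ with $|A|\le k$.
\end{definition}
\end{tcolorbox}

The minimum over plans exists by compactness. Adding zero rows to a plan does not change its cost, and we identify plans that differ only in this way. In particular, $\RTW$ is \emph{monotone}: $\RTW(V)\le\RTW(U)$ whenever $U\subseteq V$.

\paragraph{A proof by one formula.}
Our contribution is a new proof of the greedy guarantee (Theorem~\ref{thm:main}). The objective, the algorithm and the guarantee are all due to \citet{guo2026rtw}. From the current plan $\pi$ and a plan $\sigma$ that uses $k$ more points, we build $k$ plans, each using at most one of the new points. Each is obtained by scaling the columns of $\pi$, scaling the rows of $\sigma$, and adding the results. Their costs sum to at most $(k-1)\cost(\pi)+\cost(\sigma)$, so the cheapest of them answers the question above.

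\paragraph{Supermodularity as a by-product.}
The same formula, with two plans in place of $k$, shows that $\RTW$ is supermodular. It treats $\lambda=0$ and $\lambda>0$ together, and it applies to nonsmooth convex regularizers without extra work.

\section{Related Work}\label{sec:related}

\paragraph{The original analysis.}
\citet[Appendix C]{guo2026rtw} first prove supermodularity. For $\lambda>0$, they regard the optimal value as a function of the target masses. They show that it is differentiable using Danskin's theorem, and compute its gradient from the KKT conditions. A complementary slackness argument shows that optimal weights cannot increase when points are added. This yields a comparison of gradients, which they integrate and insert into a variational formula for the gain from one point. The case $\lambda=0$, essentially the $k$-medoids objective of \citet{demathelin2022}, is treated separately. Finally, they apply the greedy analysis of \citet{nemhauser1978}. Of these steps we keep only the geometric recursion that ends that classical analysis.

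\paragraph{Diminishing returns in transportation problems.}
It has long been known that the suppliers in an assignment or transportation problem are substitutes \citep{shapley1962,nemhauser1978}. There is a general theory of this phenomenon for network flows \citep{gale1981}, including flows with convex costs \citep{granot1985}. For data selection, \citet{kawano2022} prove submodularity of a partial transport objective by reducing it to weighted matching, and \citet{chanda2026} use a related objective. \citet{leger2025} derive exchange properties of transport costs from lattice inequalities for the dual problem. Our inequality belongs to this family, and we claim novelty only for the proof. It works directly on two fractional plans, with neither a reduction nor a duality theorem.

\paragraph{Path decompositions and alternating walks.}
The closest earlier idea comes from capacitated facility location \citep{korupolu2000,chudak2005}. There, the difference between the current and the optimal assignment is decomposed into paths and cycles, and each new facility is credited with the paths that end at it. Our random walk plays the role of these paths. Walks that alternate between two structures have also been used to find perfect matchings \citep{goel2013} and to compare transport plans \citep{beiglbock2015}. The simplification here is that only the distribution of the walk's endpoint matters. We never extract paths or cycles, or track the signs of a difference of flows, and nonnegativity of the new plans is visible from their definition.

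\section{The Algorithm and Its Approximate Optimality}\label{sec:algorithm}

\subsection{Greedy selection}

Algorithm~\ref{alg:greedy} is the algorithm of \citet{guo2026rtw}. Ties may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{Greedy RTW \citep{guo2026rtw}}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $A_0\gets\varnothing$.
\FOR{$i=0,\dots,k-1$}
\STATE Choose $x\in T\setminus A_i$ minimizing $\RTW(S\cup A_i\cup\{x\})$, and let $A_{i+1}\gets A_i\cup\{x\}$.
\ENDFOR
\STATE Return $A_k$ and the weights of an optimal plan on $S\cup A_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

The following is Theorem 4.1 of \citet{guo2026rtw}. As usual, the running time refers to rational costs and rational $\lambda$. The inequalities hold for real inputs as well.

\begin{theorem}\label{thm:main}
Let $\lambda\ge0$, $S\neq\varnothing$, and let $k$ be an integer with $1\le k\le|T|$. Let $A^*$ minimize $\RTW(S\cup A)$ over the $k$-element subsets $A$ of $T$. Algorithm~\ref{alg:greedy} runs in polynomial time, and
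\[
\RTW(S)-\RTW(S\cup A_k)\ \ge\ \Big(1-\frac1e\Big)\big(\RTW(S)-\RTW(S\cup A^*)\big).
\]
If $\epsilon,\eta\in(0,1)$ and $\RTW(S\cup A^*)\le\eta\,\RTW(S)$, then running it with budget $k'=\min\{|T|,\lceil k\log(1/(\epsilon\eta))\rceil\}$ gives
\[
\RTW(S\cup A_{k'})\ \le\ (1+\epsilon)\,\eta\,\RTW(S).
\]
\end{theorem}

The analysis rests on one lemma. Both statements are proved in full in Appendix~\ref{app:proofs}.

\begin{lemma}[Mixing lemma]\label{lem:mixing}
Let $U_1,\dots,U_m$ be finite sets, each containing $U\ne\varnothing$, and let $V$ be their union. Then
\[
\sum_{j=1}^m\RTW(U_j)\ \le\ (m-1)\,\RTW(U)+\RTW(V).
\]
\end{lemma}

When each $U_j$ adds one point of $A^*$ to the current set, the lemma says that some query closes a $1/k$ fraction of the gap to the optimum. Theorem~\ref{thm:main} follows by iterating.

To see where the proof comes from, let $\pi$ and $\sigma$ be optimal plans on $U$ and $V$. By convexity, $m$ copies of the mixture $(1-\frac1m)\pi+\frac1m\sigma$ would be cheap enough, but this mixture uses points outside $U_j$. We therefore let the coefficient of $\sigma$ depend on the row, so that it can vanish at those points, and compensate by letting the coefficient of $\pi$ depend on the column:
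\[
(1-b_t)\,\pi_{st}+a_s\,\sigma_{st}.
\]
We want the column sums to remain $q_t$, and the weight of row $s$ to be the mixture of its two weights with coefficient $a_s$. These requirements say that each $b_t$ is a certain average of the $a_s$, and each $a_s$ is a certain average of the $b_t$. They are the first-step equations of a random walk, so the walk supplies a solution with values in $[0,1]$.

\paragraph{Supermodularity and other regularizers.}
For $S\subseteq S'$ and $x\notin S'$, Lemma~\ref{lem:mixing} with $U=S$, $U_1=S\cup\{x\}$ and $U_2=S'$ reads
\begin{equation}\label{eq:supermodular}
\RTW(S)-\RTW(S\cup\{x\})\ \ge\ \RTW(S')-\RTW(S'\cup\{x\}).
\end{equation}
This is Theorem C.1 of \citet{guo2026rtw}. We also recover the extensions they describe. The proof of the lemma works for any positive masses $q_t$ and any two plans, optimal or not. It uses only that $x\mapsto x^2$ is convex and vanishes at $0$, so any convex $\phi$ with $\phi(0)=0$ can take its place, with an infimum in Definition~\ref{def:rtw} if necessary. A nonzero value of $\phi(0)$ adds $\lambda\phi(0)|U|$ to the objective on $U$, and this term cancels in \eqref{eq:supermodular}.

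\section{Conclusion}

The greedy guarantee for RTW does not require understanding how optimal weights move when a point is added. Any two plans can be mixed into plans with the required supports, at no increase in total cost. The mixing coefficients depend only on the two plans and the supports, so the same argument serves every transport cost and every regularization strength.

\section*{AI Disclosure}

The proof and the text of this note were produced by an AI system.

\appendix

\section{Proofs from Section~\ref{sec:algorithm}}\label{app:proofs}

\subsection{The mixing lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mixing}]
Let $\pi$ and $\sigma$ be optimal plans on $U$ and $V$, written as $V\times T$ matrices, with weights $w$ and $v$ respectively. Give each row $s\in V$ a color $j$ such that $s\in U_j$.

Consider the following random walk on the rows and columns. From column $t$, move to row $s$ with probability $\sigma_{st}/q_t$. From row $s$, stop if $w_s=0$, and otherwise move to column $t$ with probability $\pi_{st}/w_s$. The \emph{outcome} is the color of the row where the walk stops, or $1$ if it never stops. Let $a_s^j$ and $b_t^j$ be the probabilities of outcome $j$ starting from row $s$ and from column $t$, so that $\sum_j a_s^j=\sum_j b_t^j=1$. Conditioning on the first step gives
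\begin{equation}\label{eq:first-step}
q_t\,b_t^j=\sum_s\sigma_{st}\,a_s^j,
\qquad
w_s\,a_s^j=\sum_t\pi_{st}\,b_t^j,
\end{equation}
where the second equation reads $0=0$ if $w_s=0$. Define
\[
\pi^j_{st}=(1-b_t^j)\,\pi_{st}+a_s^j\,\sigma_{st}\ \ge0.
\]
By \eqref{eq:first-step}, column $t$ of $\pi^j$ sums to $q_t$, and row $s$ sums to $w_s^j=(1-a_s^j)\,w_s+a_s^j\,v_s$. If $s\notin U_j$, then $w_s=0$, so the walk from $s$ stops at once with an outcome other than $j$. Hence $a_s^j=0$ and $w_s^j=0$. Thus $\pi^j$ is a plan on $U_j$.

Summing over $j$ and using the convexity of $x^2$, we get
\[
\sum_j\pi^j=(m-1)\,\pi+\sigma,
\qquad
\sum_j(w_s^j)^2\le\sum_j\big[(1-a_s^j)\,w_s^2+a_s^j\,v_s^2\big]=(m-1)\,w_s^2+v_s^2 .
\]
The first relation accounts for the transport term of the cost, and the second for the regularization term. Therefore
\[
\sum_j\RTW(U_j)\le\sum_j\cost(\pi^j)\le(m-1)\cost(\pi)+\cost(\sigma).\qedhere
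\]
\end{proof}

\subsection{The greedy guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $A^*=\{x_1,\dots,x_k\}$, $R^*=\RTW(S\cup A^*)$ and $R_i=\RTW(S\cup A_i)$, so that $0\le R^*\le R_0$. For $i<|T|$, apply Lemma~\ref{lem:mixing} to $U=S\cup A_i$ and $U_j=U\cup\{x_j\}$, $j=1,\dots,k$. We have $R_{i+1}\le\RTW(U_j)$, by the greedy choice if $x_j\notin A_i$ and by monotonicity otherwise. Monotonicity also gives $\RTW(V)\le R^*$. Hence $kR_{i+1}\le(k-1)R_i+R^*$, that is, $R_{i+1}-R^*\le(1-\frac1k)(R_i-R^*)$. By induction,
\begin{equation}\label{eq:decay}
R_i-R^*\le\Big(1-\frac1k\Big)^i(R_0-R^*)\le e^{-i/k}(R_0-R^*)\qquad\text{for }1\le i\le|T|.
\end{equation}
Taking $i=k$ proves the first inequality. For the second, if $k'=|T|$ then $A_{k'}=T$, so $R_{k'}\le R^*\le\eta R_0$. Otherwise $e^{-k'/k}\le\epsilon\eta$, and \eqref{eq:decay} gives $R_{k'}\le R^*+\epsilon\eta R_0\le(1+\epsilon)\eta R_0$.

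Finally, the algorithm evaluates $\RTW$ at most $|T|^2$ times. Each evaluation minimizes a convex quadratic function of at most $|S\cup T|\,|T|$ variables under linear constraints. Such a program with rational data can be solved exactly in time polynomial in its bit length \citep{kozlov1980}.
\end{proof}

\end{document}
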